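\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mx}[1]{\mathbf{#1}}
\newcommand{\om}{\bm{\omega}}

\title{An Elementary Analysis of Frobenius Norm Estimation\\
using Khatri--Rao Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching with a Khatri--Rao product (KRP) of Gaussian matrices is a cheap way
to estimate the norm of a structured tensor. Al Daas, Ballard, Grigori, Martinez
Aguilar, Saibaba, and Verma use this estimator to stop an adaptive tensor train
rounding algorithm, and their main theorem bounds the number of samples it needs.
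This paper gives a one-page, self-contained proof of that theorem. Adding one
column to the sketch bounds an even moment of the error in terms of itself, and
a geometric series resolves the bound. The proof needs no Orlicz norms,
symmetrization, truncation, or generating functions, and it imports no
concentration inequality for sums. The resulting constants are explicit and
smaller than the original ones.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Adaptive low-rank algorithms must measure residuals that are too large to form.
When a residual $\Mx{A}$ is an unfolding of a tensor train (TT), it can be
multiplied efficiently by a KRP $\Mx{\Omega}$ of $d$ Gaussian matrices with
$\ell$ columns each, and $\frac1\ell\|\Mx{A}\Mx{\Omega}\|_F^2$ then estimates
$\|\Mx{A}\|_F^2$. Al Daas et al.~\cite[Section~3.4]{aldaas} proved that
\[
 \ell=O_d\big(\varepsilon^{-1}\ln^d(2/\delta)+\varepsilon^{-2}\ln^2(2/\delta)\big)
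\]
samples give relative error at most $\varepsilon$ with probability at least
$1-\delta$.

Our subject is the proof of this result. The estimator is an average of
independent samples, but a sample can be a product of $d$ squared Gaussians. For
$d>1$ its moment generating function is then infinite at every positive argument,
so the Chernoff method does not apply directly. We avoid this obstacle by using
the fact that the samples are nonnegative.

\paragraph{Contributions}
\begin{enumerate}
\item We prove from first principles that
$\ell\ge\max\{6\,\varepsilon^{-1}(2L)^d,\ 8\cdot3^d\varepsilon^{-2}L\}$ samples
suffice, where $L=\log_2(4/\delta)$ (Theorem~\ref{thm:main}). The tools are the
moments of a normal variable, the binomial theorem, and the inequalities of
Minkowski, Jensen, and Markov.
\item We deduce the theorem of~\cite{aldaas} over its whole range of parameters,
with smaller constants (Corollary~\ref{cor:source}).
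\end{enumerate}
The order of our bound is already known. What we contribute is the shorter proof,
along with the explicit constants it produces.

\paragraph{Related Work}
The proof in~\cite{aldaas} starts from a tensor Khintchine
inequality~\cite{ahle2020}, centers the samples, converts their moments to an
Orlicz quasi-norm~\cite{gotze}, and invokes the concentration theorem of
Kuchibhotla and Chakrabortty for sub-Weibull sums~\cite{kuchibhotla}.

The most direct earlier proof that we know is due to Ahle and
Knudsen~\cite[Theorem~2]{ahleknudsen}; see also~\cite{ahle2020}. It gives the order
$\varepsilon^{-1}\ln^d(1/\delta)+\varepsilon^{-2}\ln(1/\delta)$ for vectors.
Haselby et al.~\cite{haselby} take the same route, and Saibaba, Verma, and
Ballard~\cite{saibaba} follow it for the Frobenius norm. Its main ingredient is
Lata{\l}a's theorem on moments of independent sums~\cite{latala}, which leaves a
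supremum over moment orders to be estimated. Step~2 of our proof replaces both that
theorem and that estimate.

There are also more elementary treatments of neighboring problems. Beretta and
Musco~\cite{beretta} obtain KRP subspace embeddings from truncation and a matrix
Chernoff bound. For one vector their sample size has order
$\varepsilon^{-2}\ln^{d+1}(1/(\varepsilon\delta))$, which does not imply the
theorem considered here. Sharp bounds by truncation require a finer estimate of
the truncated moment generating function~\cite{bakhshizadeh}. Bujanovi\'c,
Kressner, and Oli\'c~\cite[Section~3.1]{bujanovic} treat sums of variables whose
$L^p$ norms grow linearly in $p$. They center the samples, expand multinomially,
majorize a generating function, and choose a point at which to evaluate it. None
of these steps is needed below.

The ideas we use have the following sources. The single-sample bound in Step~1 is
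known~\cite{bujanovic,chensunxi}, and its proof is the usual induction over
modes~\cite{ahleknudsen}. We include it for completeness. The extra column in
Step~2 is a form of size-bias coupling, which Ghosh and Goldstein~\cite{ghosh}
brought to concentration problems, and which Arratia and
Baxendale~\cite{arratia} used in one-sided form. Bounding a central moment in
terms of itself through a coupling is also familiar from Stein's
method~\cite{barbour,chatterjee,chenraic}. Our observation is that, for KRP
samples, this gives a series whose terms decay geometrically.

\section{Background}\label{sec:background}

\subsection{Notation}
Matrices and vectors are set in boldface, and $\otimes$ is the Kronecker product.
A \emph{Gaussian KRP of order $d$} is a matrix
\[
 \Mx{\Omega}=\Mx{\Omega}_d\odot\cdots\odot\Mx{\Omega}_1\in\R^{N\times\ell},
 \qquad N=n_1\cdots n_d,
\]
where all entries of the factors $\Mx{\Omega}_j\in\R^{n_j\times\ell}$ are
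independent standard normal variables, and $\odot$ takes Kronecker products of
corresponding columns. The columns $\om^{(1)},\dots,\om^{(\ell)}$ of $\Mx{\Omega}$
are thus independent copies of $\om=\om_d\otimes\cdots\otimes\om_1$, where the
$\om_j\in\R^{n_j}$ are independent standard Gaussian vectors.

We write $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. By Jensen's inequality,
$\E[X^j]\le\|X\|_{L^p}^j$ for integers $0\le j\le p$. A standard normal variable
$\xi$ has even moments $\E[\xi^{2k}]=(2k-1)!!=1\cdot3\cdots(2k-1)$.

\subsection{Norm estimation using KRPs}
The following is the result that we prove again.

\begin{theorem}[Al Daas et al.~\cite{aldaas}]\label{thm:source}
For every $d>1$ there are constants $C'$ and $C''$, depending only on $d$, with
the following property. Fix $\Mx{A}\in\R^{m\times N}$, $\varepsilon>0$, and
$0<\delta\le1$. For a Gaussian KRP $\Mx{\Omega}\in\R^{N\times\ell}$ of order $d$,
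the mean of $\frac1\ell\|\Mx{A}\Mx{\Omega}\|_F^2$ is $\|\Mx{A}\|_F^2$, and
\begin{equation}\label{eq:goal}
 \Pr\left\{\left|\frac1\ell\|\Mx{A}\Mx{\Omega}\|_F^2-\|\Mx{A}\|_F^2\right|
 >\varepsilon\|\Mx{A}\|_F^2\right\}\le\delta
\end{equation}
whenever
\begin{equation}\label{eq:sourcesize}
 \ell\ge4\max\big\{\varepsilon^{-1}C''\ln^d(2/\delta),\
 \varepsilon^{-2}(C')^2\ln^2(2/\delta)\big\}.
\end{equation}
\end{theorem}

\section{Analysis of the Norm Estimator}\label{sec:analysis}
We prove a stronger statement and then read off Theorem~\ref{thm:source}.

\begin{theorem}\label{thm:main}
Fix $\Mx{A}\in\R^{m\times N}$, $\varepsilon>0$, and $0<\delta\le1$, and put
$L=\log_2(4/\delta)$. For a Gaussian KRP $\Mx{\Omega}\in\R^{N\times\ell}$ of order
$d\ge1$, the mean of $\frac1\ell\|\Mx{A}\Mx{\Omega}\|_F^2$ is $\|\Mx{A}\|_F^2$,
and \eqref{eq:goal} holds whenever
\begin{equation}\label{eq:size}
 \ell\ge\max\left\{\frac{6\,(2L)^d}{\varepsilon},\
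 \frac{8\cdot3^dL}{\varepsilon^2}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
We bound the moments of one sample, then an even moment of the sum, and finally
the failure probability.

\medskip\noindent\emph{Step 1: Moments of one sample.}
For every $\Mx{A}$ and every integer $k\ge1$,
\begin{equation}\label{eq:one}
 \E\|\Mx{A}\om\|_2^{2k}\le\big((2k-1)!!\big)^d\,\|\Mx{A}\|_F^{2k},
 \qquad\text{with equality for }k=1.
\end{equation}
If $d=1$, then $\|\Mx{A}\om\|_2^2=\sum_j\|\Mx{a}_j\|_2^2\,\xi_j^2$, where the
$\Mx{a}_j$ are the rows of $\Mx{A}$ and the $\xi_j$ are standard normal, possibly
dependent. So \eqref{eq:one} is Minkowski's inequality in $L^k$, and for $k=1$ it
is linearity of expectation.

If $d>1$, write $\om=\om_d\otimes\om'$ and split
$\Mx{A}=[\Mx{A}_1\ \cdots\ \Mx{A}_{n_d}]$ into blocks of equal width. Then
$\Mx{A}\om=\Mx{B}\om_d$ with $\Mx{B}=[\Mx{A}_1\om'\ \cdots\ \Mx{A}_{n_d}\om']$.
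Stacking the blocks vertically gives a matrix $\Mx{A}'$ with
$\|\Mx{A}'\|_F=\|\Mx{A}\|_F$ and $\|\Mx{A}'\om'\|_2=\|\Mx{B}\|_F$. The case $d=1$,
applied to $\Mx{B}$ conditionally on $\om'$, yields
$\E\|\Mx{A}\om\|_2^{2k}\le(2k-1)!!\;\E\|\Mx{A}'\om'\|_2^{2k}$, with equality for
$k=1$. Induction on $d$ proves \eqref{eq:one}. The case $k=1$ gives the assertion
about the mean.

\medskip\noindent\emph{Step 2: Adding one column.}
The theorem is trivial for $\Mx{A}=\Mx{0}$, so we scale to $\|\Mx{A}\|_F=1$. Draw
one more independent column $\om^{(0)}$, and set
\[
 Y_i=\|\Mx{A}\om^{(i)}\|_2^2\quad(0\le i\le\ell),\qquad
 S=\sum_{i=1}^{\ell}(Y_i-1)=\|\Mx{A}\Mx{\Omega}\|_F^2-\ell .
\]
The $Y_i$ are i.i.d.\ and nonnegative, with mean one. Let $p\ge2$ be an even
integer and let $s=\|S\|_{L^p}$, which is finite by \eqref{eq:one}. We claim that
\begin{equation}\label{eq:sum}
 s\le\max\Big\{3(2p)^d,\ \sqrt{2\cdot3^d\,p\,\ell}\Big\}.
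\end{equation}

The function $x\mapsto x^{p-1}$ is increasing on $\R$, and exchanging $Y_0$ with
$Y_1$ leaves $S+Y_0$ unchanged. Hence
\begin{equation}\label{eq:swap}
 \E\big[Y_1S^{p-1}\big]\le\E\big[Y_1(S+Y_0)^{p-1}\big]
 =\E\big[Y_0(S+Y_0)^{p-1}\big].
\end{equation}
Since the summands of $S$ are i.i.d.,
$s^p=\E[S\cdot S^{p-1}]=\ell\,\big(\E[Y_1S^{p-1}]-\E[S^{p-1}]\big)$. Insert
\eqref{eq:swap} and expand by the binomial theorem, using that $Y_0$ is independent
of $S$. The term $\E[Y_0]\,\E[S^{p-1}]$ cancels $\E[S^{p-1}]$. In the other terms
we use $\E[S^j]\le s^j$, and obtain
\begin{equation}\label{eq:self}
 s^p\le\ell\sum_{k=1}^{p-1}\binom{p-1}{k}\E\big[Y_0^{k+1}\big]\,s^{p-1-k}.
\end{equation}
To prove \eqref{eq:sum} we may suppose that $s>3(2p)^d$. Then \eqref{eq:one} gives,
for $1\le k\le p-1$,
\[
 \binom{p-1}{k}\E\big[Y_0^{k+1}\big]
 \le\prod_{j=1}^{k}\frac{(p-j)(2j+1)^d}{j}
 \le3^dp\,\Big(\frac s2\Big)^{k-1}.
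\]
Indeed, the first factor is at most $3^dp$. Every other factor is at most
$3p(2p)^{d-1}<s/2$, because $(2j+1)/j\le3$ and $2j+1\le2p$. Thus \eqref{eq:self}
implies
\[
 s^p\le3^dp\,\ell\,s^{p-2}\sum_{k\ge1}2^{1-k}=2\cdot3^dp\,\ell\,s^{p-2},
\]
and dividing by $s^{p-2}$ proves \eqref{eq:sum}.

\medskip\noindent\emph{Step 3: Markov's inequality.}
Let $p$ be the even integer with $L-2<p\le L$. Since $L\ge2$, we have $p\ge2$. By
\eqref{eq:size}, both entries of the maximum in \eqref{eq:sum} are at most
$\varepsilon\ell/2$. Therefore
\[
 \Pr\{|S|>\varepsilon\ell\}\le\Big(\frac{s}{\varepsilon\ell}\Big)^p
 \le2^{-p}<2^{2-L}=\delta. \qedhere
\]
\end{proof}

It remains to compare the two conditions on the sample size.

\begin{corollary}\label{cor:source}
Theorem~\ref{thm:source} holds with $C'=3^{1+d/2}$ and $C''=6^{d+1}/4$.
\end{corollary}

\begin{proof}
Let $t=\ln(2/\delta)$. From $t\ge\ln2>2/3$ we get
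$L=1+t/\ln2\le3t\le\frac92t^2$. Hence $6(2L)^d\le6^{d+1}t^d=4C''t^d$ and
$8\cdot3^dL\le36\cdot3^dt^2=4(C')^2t^2$. So \eqref{eq:sourcesize} implies
\eqref{eq:size}.
\end{proof}

\begin{remark}[The original constants]
The proof in~\cite{aldaas} produces the constants $C'_\alpha=2e\,C(\alpha)C_d$ and
$C''_\alpha=\sqrt2\,e\,4^dC(\alpha)C_d$, where $\alpha=1/d$, $C(\alpha)\ge d^d$,
and $C_d=2(2e)^d(2C_S^2)^d$. Here $C_S$ satisfies $\|\xi\|_{L^p}\le C_S\sqrt p$ for
all $p\ge1$, and taking $p=2$ shows $2C_S^2\ge1$. For $d\ge2$, both of these
constants therefore exceed $(2ed)^d>10^d$, whereas both constants in
Corollary~\ref{cor:source} are below $10^d$. The corollary thus covers every sample
size allowed in~\cite{aldaas}.
\end{remark}

\begin{remark}[Sharpness of the moment bound]
If $\Mx{A}=[1\ 0\ \cdots\ 0]$, then $Y_1$ is a product of $d$ independent squared
normal variables, and \eqref{eq:one} is an equality for every $k$. In that case
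$\|S\|_{L^2}^2=(3^d-1)\ell$; compare~\cite{meyer}. Also, Jensen's inequality
conditional on $Y_1$ and the bound $(2p-1)!!\ge p!\ge(p/e)^p$ give
$\|S\|_{L^p}\ge\|Y_1\|_{L^p}-1\ge(p/e)^d-1$. So in \eqref{eq:sum} neither the base
of $3^d$ nor the exponent of $p^d$ can be lowered. For lower bounds on the sample
size itself, see~\cite[Appendix~B.1]{ahleknudsen}.
\end{remark}

\begin{remark}[Random signs]
Gaussianity enters only in the case $d=1$ of Step~1. There it is enough that
$\E(\Mx{a}\om_j)^{2k}\le(2k-1)!!\,\|\Mx{a}\|_2^{2k}$ for all row vectors $\Mx{a}$,
with equality for $k=1$. Vectors of independent uniform signs have this property:
expand the power and compare each term with its Gaussian counterpart.
Theorem~\ref{thm:main} therefore holds unchanged for Rademacher factors.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The guarantee for the KRP norm estimator follows from the moments of one sample
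and the exchange inequality \eqref{eq:swap}. The argument also explains the two
terms of the sample size. The $\varepsilon^{-2}$ term comes from the first summand
of \eqref{eq:self}, and the $\varepsilon^{-1}$ term comes from the threshold beyond
which the remaining summands decay geometrically.

\end{document}
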